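# Multi-Layer Generalized Bilinear Inference: An Exact Reduction to the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the multi-layer generalized bilinear model in which all mixing matrices are unknown and all dimensions grow proportionally. Its mutual information and MMSE have been predicted by a replica calculation that is not exact even for one layer. We prove a corrected formula for Gaussian mixing matrices, any depth, general centered priors and element-wise channels, and every positive noise level. The mutual information is the least value of a potential over the fixed points of two modules that exchange one $2\times2$ matrix per layer. One module is a scalar channel. The other is a linear Gaussian network, which sees each nonlinearity through two numbers only. The minimizer also gives the MMSE of the signals and of the matrices.

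## I. Introduction

Dictionary learning, matrix completion, blind detection over relays and the learning of deep generative models share one task. A signal passes through unknown matrices that alternate with element-wise maps, and both the signal and the matrices must be estimated. We write the model as

$$
\mathbf Z^{(1)}=\sigma_1\mathbf W^{(1)},\qquad \mathbf X^{(\ell)}=\phi_\ell(\mathbf Z^{(\ell)},\mathbf u^{(\ell)}),\qquad \mathbf Z^{(\ell+1)}=\mathbf H^{(\ell)}\mathbf X^{(\ell)}+\sigma_{\ell+1}\mathbf W^{(\ell+1)}, \tag{1}
$$

for $\ell=1,\dots,L$, with $\mathbf X^{(\ell)},\mathbf Z^{(\ell)}\in\mathbb R^{N_\ell\times K}$.

Zou, Zhang and Yang [1] extended BiG-AMP [2] to this setting. Following the replica calculation of [3], they stated a decoupling principle and fixed point equations for the exact MMSE. Maillard *et al.* [4] later showed that the calculation of [3] drops terms that survive at extensive rank.

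For one layer, rotationally invariant denoising in Gaussian noise is solved [4], [5]. The treatments of non-Gaussian factors in [6] and of non-Gaussian noise in [7] rest on conjectures. For several layers, the replica formula is a theorem when the matrices are known [8], [9]. With unknown matrices, Camilli *et al.* [11] proved the linearization predicted in [10], for a scalar output and $o(N^{3/2})$ observations at width $N$. With order $N^2$ observations the hidden units can be learned and plain linearization fails. That regime is analyzed in [12] by non-rigorous methods.

The contributions of this work are the following.

- We prove a variational formula for the mutual information of (1) with order $N^2$ observations. It needs no high-noise, log-concavity or uniqueness assumption, so it holds across phase transitions.
- We obtain a decoupling principle with corrected effective channels, together with the MMSE of the mixing matrices.
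- We prove that the effective channel of an entry is Gaussian, although the observer knows none of the matrices.

Section II gives the assumptions and examples. Section III introduces the fixed point equations, and Section IV states the results. The proofs are in the appendices.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_p$ the $L^p$ norm. The semidefinite order $\preceq$ is applied layer by layer to tuples. $\Phi$ is the standard normal distribution function. Constants $c,C$ do not depend on $K$.

## II. Examples of the Multi-Layer Model

A *site* $e$ is an entry of one of the layers $1,\dots,L+1$. Put $\mathbf H^{(\ell)}=\mathbf G^{(\ell)}/\sqrt{N_\ell}$. The data $Y$ consist of

$$
y_e=o_\ell(z_e,u_e)+w_e\quad(e\text{ in layer }\ell),\qquad \sqrt{\gamma_\ell}\,\mathbf G^{(\ell)}+\mathbf w^{(\ell)}\quad(\ell\le L). \tag{2}
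$$

The map $o_\ell$ may be vector valued. In [1] only the output is observed, that is, $o_\ell=0$ and $\gamma_\ell=0$ for $\ell\le L$. In the *large system limit*, $K\to\infty$ and each $n_\ell=N_\ell/K$ has a positive finite limit.

**Assumption 1.** The entries of $\mathbf G^{(\ell)}$, $\mathbf W^{(\ell)}$, the fixed-dimensional vectors $u_e$ and the noises $w$ are independent standard Gaussians. We have $\sigma_\ell>0$ and $0\le\gamma_\ell<\infty$. The maps $\phi_\ell,o_\ell$ are Borel with at most linear growth, and $\phi_{L+1}=0$. Put $\chi_1=\sigma_1^2$ and $\chi_{\ell+1}=\sigma_{\ell+1}^2+\mathbb E\phi_\ell(z,u)^2$, where $z\sim\mathcal N(0,\chi_\ell)$. We assume $\mathbb E\phi_\ell(z,u)=0$.

### A. Single-Layer Inference

For $L=1$ this is generalized matrix factorization. The map $\phi_1$ can produce any centered sub-Gaussian prior, such as a symmetric constellation or a Bernoulli–Gaussian law.

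### B. Multi-Hop Relays

A relay with a symmetric quantizer $\mathsf Q$ has $\phi_\ell=\mathsf Q(z)$, and $\gamma_\ell$ measures the quality of the channel estimates. A noiseless quantized output is the limit of $o_{L+1}=A\,\mathsf Q(z)$ as $A\to\infty$. This limit is uniform in $K$, since the equivocation per entry vanishes.

### C. Deep Networks

With $\phi_\ell=\tanh$ or a centered ReLU, (1) is a random multi-layer perceptron. A noisy observation of its inputs through $o_1$ gives a supervised problem with extensively many outputs.

## III. Fixed Point Equations

### A. Problem Formulation

Let $\omega=(\mathbf G,\mathbf W,\mathbf u)$ collect the latent variables. We study

$$I_K=K^{-2}I(\omega;Y).$$

Up to normalization and an explicit constant, this is minus the free energy $\mathbb E\log\mathcal P(Y)$ of [1].

### B. The Two Modules

*Scalar module.* Let $z\sim\mathcal N(0,\chi_\ell)$ and $s_1=z/\sqrt{\chi_\ell}$. Write

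$$\phi_\ell(z,u)=\mu_\ell s_1+\nu_\ell s_2,$$

where $s=(s_1,s_2)$ is centered with covariance $\mathbf I$. If $\nu_\ell=0$, let $s_2$ be an extra unused coordinate of $u$. For a $2\times2$ matrix $R\succeq0$, consider the channel

$$
(z,u)\mapsto\big(o_\ell(z,u)+w,\ R^{1/2}s+w'\big). \tag{3}
$$

Let $\psi_\ell(R)$ be its mutual information and $\mathsf M_\ell(R)$ the MMSE matrix of $s$.

*Gaussian module.* In (1), replace $s_2$ at every site by an independent standard Gaussian, so that the network becomes linear. Replace $y_e$ by $\Gamma_\ell^{1/2}s_e+w_e$, and keep the observations of the $\mathbf G^{(\ell)}$. Let $I_K^{\mathsf G}(\Gamma)$ be the normalized mutual information, and $\mathsf M^{\mathsf G}_\ell(\Gamma)$ the MMSE matrix of $s_e$ in layer $\ell$.

The fixed point equations are

$$
\Gamma_\ell=\mathcal E_\ell(R):=\mathsf M_\ell(R_\ell)^{-1}-\mathbf I-R_\ell,\qquad
R_\ell=\mathcal R_\ell(\Gamma):=\mathsf M^{\mathsf G}_\ell(\Gamma)^{-1}-\mathbf I-\Gamma_\ell. \tag{4}
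$$

Their potential is

$$
\mathcal F_K(\Gamma,R)=I_K^{\mathsf G}(\Gamma)+\sum_{\ell=1}^{L+1}n_\ell\Big[\psi_\ell(R_\ell)-\tfrac12\log\det(\mathbf I+\Gamma_\ell+R_\ell)\Big]. \tag{5}
$$

### C. Relation to Previous Equations

The extrinsic form of (4) is that of expectation consistent inference, OAMP and VAMP [13]–[15]. Potentials of the type (5) were proposed for known matrices in [16]. A single-layer scalar recursion with a matrix denoiser as one module is conjectured in [7].

The equations differ from those of [1] in two ways. The bilinear part is kept as one Gaussian network, whereas [1] replaces it by scalar Gaussian approximations. Also, $R_\ell$ is a full matrix, so the information arriving at a site from below and from above may be correlated.

## IV. Relation to the Exact MMSE Estimator

### A. Performance Analysis

**Proposition 1 (Mutual information).** *Under Assumption 1, the positive semidefinite solutions of (4) form a nonempty compact set, bounded uniformly in $K$. In the large system limit,*

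$$
I_K-\min\{\mathcal F_K(\Gamma,R):(\Gamma,R)\text{ solves }(4)\}\longrightarrow0 .
$$

*Proof:* See Appendix A, which relies on Appendices B–D.

Let $\varrho$ denote either one of the $\gamma_\ell$, or the SNR of a component $\sqrt\varrho\,o'(z,u)$ of some $o_\ell$. Since $I_K$ is concave in $\varrho$, it has subsequential limits. Each limit is differentiable outside a countable set.

**Proposition 2 (Decoupling principle).** *Take such a subsequence and a point $\varrho>0$ of differentiability. Let $(\Gamma^*,R^*)$ be any minimizers in Proposition 1.*

1. *If $\varrho=\gamma_\ell$, the MMSE per entry of $\mathbf G^{(\ell)}$ differs by $o(1)$ from its value in the Gaussian module at $\Gamma^*$.*
2. *If $\varrho$ is the SNR of $o'$, the MMSE of $o'(z_e,u_e)$ differs by $o(1)$ from its value in the channel (3) at $R_\ell^*$.*

*Proof:* See Appendix A-E.

The choice $o'=\phi_\ell$ gives the MMSE of $\mathbf X^{(\ell)}$ under arbitrarily weak side information. Some side information is needed to break the permutation symmetry of the hidden units.

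### B. Parameters of Proposition 1

*Example (Gaussian equivalence).* Suppose that only the output is observed, with $o_{L+1}=\sqrt\varrho\,s_1$. Put $\Gamma^0=(0,\dots,0,\operatorname{diag}(\varrho,0))$. Flipping the sign of a hidden unit is a symmetry of the Gaussian module, so $\mathcal R_\ell(\Gamma^0)=0$ for $\ell\le L$. Hence $\Gamma^0$ gives a solution of (4), and

$$I_K\le I_K^{\mathsf G}(\Gamma^0)+o(1).$$

The network has the mutual information of its linearization exactly when this solution is asymptotically a minimizer.

## V. Conclusion

We have reduced the multi-layer generalized bilinear model to a linear Gaussian one through a finite-dimensional variational problem. This determines its whole dependence on the priors and channels. We do not evaluate $I_K^{\mathsf G}$ in closed form or prove that it converges. We also make no claim that an efficient algorithm attains the MMSE. Non-Gaussian matrices and non-centered maps are not covered.

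## Appendix A: Proofs of Propositions 1 and 2

We use two facts about Gaussian channels.

**(F1)** [17], [18]. Suppose that $\Gamma^{1/2}s+w$ is added to other data. The information is concave in $\Gamma$, with gradient $\frac12\mathbb E\mathsf C$, where $\mathsf C$ is the posterior covariance of $s$. The derivative of $\mathbb E\mathsf C$ in the direction $\Delta$ is $-\mathbb E[\mathsf C\Delta\mathsf C]$.

**(F2)** For signals $S,S'$ in $\mathbb R^d$,

$$|I(S;S+w)-I(S';S'+w)|\le\sqrt d\,\|S-S'\|_2+\tfrac12\|S-S'\|_2^2 .$$

To see this, let $p$ be the density of $Y=S+w$. Then $-\log p$ has gradient $\bar w=\mathbb E[w|Y]$ and Hessian $\mathbf I-\operatorname{Cov}(w|Y)\preceq\mathbf I$. The entropy of $S'+w$ is at most $-\mathbb E\log p(S'+w)$, which gives the bound. The same argument gives $\mathrm dI=\mathbb E\langle\mathrm dS,\bar w\rangle$.

By (F2), a small $L^2$ perturbation of the site maps changes $I_K$ by a small amount in the limit. Indeed, by induction over the layers and the law of large numbers, the two networks stay close in mean square. For a Borel map, one inserts a fixed Lipschitz approximation at each step.

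### A. Interpolation

Give each site an independent known label. With probability $t$ the site is as in (1)–(2). Otherwise it is as in the Gaussian module. Let $I_K(t,\Gamma)$ be the normalized information given the labels, so that $I_K(0,\cdot)=I_K^{\mathsf G}$ and $I_K(1,\cdot)=I_K$. For $t<1$, define $\mathcal R_t$ by

$$
2\nabla_{\Gamma_\ell}I_K(t,\Gamma)=(1-t)n_\ell\big(\mathbf I+\Gamma_\ell+\mathcal R_{t,\ell}(\Gamma)\big)^{-1}. \tag{6}
$$

The inverse matrix here is the MMSE matrix $\mathsf M$ of a Gaussian site.

For $\Delta\succeq0$, (F1) and Jensen's inequality bound the derivative of $\mathsf M$ by $-\mathsf M\Delta_\ell\mathsf M$. Hence $\mathcal R_t$ preserves order. For the same reason $\mathcal E$ preserves order. It is also locally Lipschitz and positive semidefinite.

Revealing the matrices and all other sites leaves a Gaussian posterior for a Gaussian site. Jensen's inequality then gives $\mathsf M^{-1}\preceq\Gamma_\ell+C\mathbf I$, so $\mathcal R_t\preceq C\mathbf I$.

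Finally, $\mathbb Es_es_e^{\mathsf T}=\mathbf I+o(1)$, with equality at $t=0$. After shifting $\Gamma$ by $o(1)\mathbf I$ for $t>0$, which changes $I_K$ by $o(1)$, we may assume $\mathcal R_t\succeq0$.

For $0\le\eta\le\frac12$ put

$$
h^\eta(\Gamma,R)=\sum_\ell n_\ell\big[(1-\eta)\psi_\ell(R_\ell)-\tfrac12\log\det(\mathbf I+\Gamma_\ell+R_\ell)\big],\qquad \mathcal F_t^\eta=I_K(t,\Gamma)+(1-t)h^\eta,
$$

and $\mathcal E^\eta=\mathcal E+\frac\eta{1-\eta}(\mathbf I+R+\mathcal E)$. Let $V_t(\eta)$ be the minimum of $\mathcal F_t^\eta$ over the solutions of $\Gamma=\mathcal E^\eta(R)$, $R=\mathcal R_t(\Gamma)$. These solutions are uniformly bounded and satisfy $\Gamma\succeq\eta\mathbf I$. Fix $0<\eta_0\le\frac18$.

### B. Minimizing Fixed Points

**Lemma 1.**

(a) *If $\Gamma\preceq\mathcal E^\eta(R)$ and $R\preceq\mathcal R_t(\Gamma)$, or if both inequalities are reversed, then $V_t(\eta)\le\mathcal F_t^\eta(\Gamma,R)$.*

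(b) *A minimizer $(\Gamma,R)$ for $\eta$ satisfies $V_t(\eta')\le\mathcal F_t^{\eta'}(\Gamma,R)$ for all $\eta'$. In particular $V_t$ is $C$-Lipschitz.*

(c) *If also $t\le1-\eta_0$ and $\eta\in[\eta_0/2,2\eta_0]$, then $|\mathcal R_t(\Gamma')-R|\le C_{\eta_0}|\Gamma'-\Gamma|^{1/2}$ for $|\Gamma'-\Gamma|\le\eta_0/4$.*

*Proof.* (a) Alternately replace $\Gamma$ by $\mathcal E^\eta(R)$ and $R$ by $\mathcal R_t(\Gamma)$. The iterates are monotone and bounded, so they converge to a solution. Starting from $(0,0)$ shows that solutions exist. Up to positive factors, the two partial gradients of $\mathcal F_t^\eta$ are

$$
(\mathbf I+\Gamma+\mathcal R_t(\Gamma))^{-1}-(\mathbf I+\Gamma+R)^{-1},\qquad (\mathbf I+R+\mathcal E^\eta(R))^{-1}-(\mathbf I+\Gamma+R)^{-1}. \tag{7}
$$

Along each step the relevant gradient has the sign opposite to the step. So the potential does not increase.

(b) Apply (a), since $\mathcal E^\eta$ increases with $\eta$.

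(c) By monotonicity it suffices to treat $\Gamma'=\Gamma\pm r\mathbf I$. Put $R'=\mathcal R_t(\Gamma')$. The pair $(\Gamma',R')$ satisfies (a) for $\eta\pm r$. Together with (b), this gives $V_t(\eta)\le\mathcal F_t^\eta(\Gamma,R')+Cr$. On the other hand, $\mathcal E^\eta(R)-\eta R$ preserves order. Integrating the second gradient in (7) therefore gives $\mathcal F_t^\eta(\Gamma,R')\le V_t(\eta)-c_{\eta_0}|R'-R|^2$. ∎

### C. The Time Increment

Call a model *smooth* if it satisfies Assumption 1 and the following conditions.

- The site maps have bounded derivatives of every order $\ge1$.
- Every latent coordinate is also observed directly, with amplitude $\varepsilon\in(0,\frac12]$.
- The whole signal is multiplied by $\sqrt\lambda$, where $\lambda\in[1,2]$ is called the *level*.

Let the site maps depend smoothly on a parameter $\vartheta$ in a compact set, with uniform bounds. Assume that the mean and covariance of $(z,\phi_\ell)$ do not depend on $\vartheta$. In $\psi_\ell(R;\vartheta)$, the direct observation of $u$ counts as part of $o_\ell$, and that of $W$ does not.

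**Lemma 2.** *Take a smooth model, a number $\delta>0$ and a sequence $\vartheta_K$. For all $\lambda$ outside a set of measure $o(1)$, there are matrices $0\preceq R_\ell\preceq C_0\mathbf I$ with*

$$\Big|\nabla_\vartheta I_K-\sum_\ell n_\ell\nabla_\vartheta\psi_\ell(R_\ell;\vartheta_K)\Big|\le\delta .$$

*The constant $C_0$ depends only on the $\sigma_\ell$, the $\chi_\ell$ and the limits of the $n_\ell$.*

This is proved in Appendices B–D.

**Lemma 3.** *For bounded $\Gamma$, $|I_K(t',\Gamma)-I_K(t,\Gamma)|\le C|t'-t|+o(1)$. If $(\Gamma,R)$ is as in Lemma 1(c), $\delta$ is small, $t+\delta\in[0,1-\eta_0]$ and $|\Gamma'-\Gamma|\le|\delta|^{1/2}$, then*

$$
I_K(t+\delta,\Gamma')-I_K(t,\Gamma')=\delta\,h^0(\Gamma,R)+O_{\eta_0}(|\delta|^{5/4})+o(1). \tag{8}
$$

*Proof.* We approximate the interpolation by a smooth model. Choose bounded smooth $L^2$ approximations $o^\varepsilon$ of $o_\ell$ and $s_2^\varepsilon$ of $s_2$, with bounded derivatives. Keep $s_2^\varepsilon$ centered, of unit variance and uncorrelated with $z$. Let $j^\varepsilon$ be a similar odd approximation of the identity, with unit Gaussian variance.

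Add two Gaussian coordinates $u',\iota$ to each site. Put $\beta=\beta_0((\iota-\Phi^{-1}(t))/\varepsilon)$, where $\beta_0$ is smooth, equal to $0$ below $-1$ and to $\pi/2$ above $1$. Use the site maps

$$
x=\mu_\ell s_1+\nu_\ell\big(s_2^\varepsilon\cos\beta+j^\varepsilon(u')\sin\beta\big),\qquad
o=\big(o^\varepsilon\cos\beta,\ \Gamma_\ell^{1/2}(j^\varepsilon(s_1),j^\varepsilon(u'))\sin\beta,\ \iota/\varepsilon\big).
$$

This is a smooth model with $\vartheta=(t,\Gamma)$ in any compact subset of $(0,1)\times\{\Gamma\succ0\}$. Take $\lambda\in[1,1+\varepsilon]$. Let $J_K$ be its information given the observations of the $\iota$'s. This differs from the full information by a term independent of $\vartheta$, and it is concave in $\Gamma$. By (F2), $J_K$ is uniformly within $o_\varepsilon(1)+o(1)$ of $I_K(t,\Gamma)$.

Let $p_\varepsilon$ be the Gaussian density of the posterior mean of $\iota$ given those observations. Up to a constant, the scalar information equals

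$$\int F_\varepsilon(r)\,p_\varepsilon(\Phi^{-1}(t)+r)\,\mathrm dr .$$

Here $F_\varepsilon$ is uniformly bounded and independent of $t$. As $\varepsilon\to0$, it tends to $\psi_\ell(R_\ell)$ for $r<0$ and to $\frac12\log\det(\mathbf I+\Gamma_\ell+R_\ell)$ for $r>0$. Differentiate $p_\varepsilon$ to obtain the derivative in $t$, and use concavity for the gradient in $\Gamma$. For all $\lambda$ outside a set of measure $o(1)$, Lemma 2 then gives a bounded $R''$ with

$$
\partial_tJ_K=h^0(\Gamma,R'')+o_\varepsilon(1),\qquad 2\nabla_{\Gamma_\ell}J_K=(1-t)n_\ell(\mathbf I+\Gamma_\ell+R''_\ell)^{-1}+o_\varepsilon(1). \tag{9}
$$

For every $\lambda$ we have $|\partial_tJ_K|\le C_\varepsilon$, by (F2). Integrating over $(t,\lambda)$ proves the first claim. It extends to the boundary of the parameter set by (F2).

For (8), choose $\varepsilon$ so that all the errors $o_\varepsilon(1)$ are below $\delta^2$. Discard the times below $\delta^2$, at a cost $O(\delta^2)$. For $t'$ between $t$ and $t+\delta$, the concave function $J_K(t',\cdot)$ is within $O(|\delta|)$ of $I_K(t,\cdot)$. Difference quotients with step $|\delta|^{1/2}$ and Lemma 1(c) give

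$$\nabla J_K(t',\Gamma')=\nabla I_K(t,\Gamma)+O(|\delta|^{1/4}).$$

By (6) and (9), $R''=R+O(|\delta|^{1/4})$ at $(t',\Gamma')$. Integrate (9) again. ∎

### D. Proof of Proposition 1

The argument works at contact points, as in the Hamilton–Jacobi method [9], [19]. Put

$$\mathcal V(t)=\min_\eta\big[V_t(\eta)+C_1\eta_0^{-1}(\eta-\eta_0)^2\big],$$

where $C_1$ is twice the Lipschitz constant in Lemma 1(b). The minimizing $\eta$ lies within $\eta_0/2$ of $\eta_0$, and $\mathcal V(t)=V_t(0)+O(\eta_0)$.

Let $(\Gamma,R,\eta)$ attain $\mathcal V(t)$. The penalized potential is stationary there in $(\Gamma,R)$ by (7), and in $\eta$ by Lemma 1(b).

Over the ball $|\Gamma'-\Gamma|\le|\delta|^{1/2}$, maximize

$$I_K(t+\delta,\Gamma')-\langle\nabla I_K(t,\Gamma),\Gamma'-\Gamma\rangle-|\Gamma'-\Gamma|^2 .$$

By (8) and concavity, the maximizer satisfies $|\Gamma'-\Gamma|=O(|\delta|^{5/8})$ for large $K$. It is therefore interior. Its first-order condition gives $R':=\mathcal R_{t+\delta}(\Gamma')=R+O(|\delta|^{5/8})$.

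Hence $\Gamma'\preceq\mathcal E^{\eta'}(R')$ for some $\eta'=\eta+O(|\delta|^{5/8})$. By Lemma 1(a), $\mathcal V(t+\delta)$ is at most the penalized potential at $(\Gamma',R',\eta')$. Use (8), bound $I_K(t,\Gamma')$ by its tangent at $\Gamma$, and expand the other terms. The first-order terms vanish by stationarity, which leaves

$$
\mathcal V(t+\delta)\le\mathcal V(t)+\delta\,(h^0-h^\eta)(\Gamma,R)+O_{\eta_0}(|\delta|^{5/4}).
$$

This holds for both signs of $\delta$, and $|h^0-h^\eta|\le C\eta_0$. Sum over a grid, let $K\to\infty$, and then let $\delta\to0$. We obtain $|\mathcal V(1-\eta_0)-\mathcal V(0)|\le C\eta_0+o(1)$.

Now $\mathcal V(0)=\min\mathcal F_K+O(\eta_0)$. By Lemma 3, $\mathcal V(1-\eta_0)=I_K+O(\eta_0)+o(1)$. Let $\eta_0\to0$. ∎

### E. Proof of Proposition 2

Changing $\varrho$ to $\varrho'$ moves either $\mathcal R$ or $\mathcal E$ monotonically. Lemma 1(a) and Proposition 1 give

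$$I_K(\varrho')\le\mathcal F_K(\Gamma^*,R^*;\varrho')+o(1),$$

with asymptotic equality at $\varrho'=\varrho$. The right side is concave in $\varrho'$. Its tangent at $\varrho$ therefore supports the limit of $I_K$, so the two slopes have the same limit. By (F1), these slopes are the two MMSEs, multiplied by the same factor. ∎

## Appendix B: The Large System Limit Around One Site

From now on the model is smooth. Write $Y=S(\omega)+w$, $U=(\omega,w)$ and $J=\nabla S$. We pass to subsequences freely. For a vector field $v$, let $D_v$ be the derivative along $v$, and put $\boldsymbol\delta v=\langle v,U\rangle-\operatorname{div}v$. We use the Gaussian inequalities [20], [21]

$$
\|F-\mathbb EF\|_p\le C_p\|\nabla F\|_p,\qquad \mathbb E(\boldsymbol\delta v)^2\le\mathbb E|v|^2+\mathbb E|\nabla v|^2 .
$$

We also use the log-Sobolev inequality: relative entropy with respect to a standard Gaussian is at most half the relative Fisher information.

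The *root* is the site in row 1 and column 1 of a fixed layer $\ell$. Its values are $z,x$, and we put $z^0=z-\sigma_\ell W$ and $\tilde u=(W,u)$. Its *block* $\tilde o+\tilde w$ consists of all its local observations, including those of $\tilde u$. In the *cut model*, $x$ is set to $0$ and this block is deleted.

### A. Norm Estimates

An event is *negligible* if its probability decays faster than every power of $K$. All our quantities have polynomially bounded moments, so such events can be ignored.

**Lemma 4.** *The following hold in both models, in every $L^p$.*

(a) *The norms $\|\mathbf H^{(j)}\|$, $\|\mathbf X^{(j)}\|/\sqrt K$ and the operator norms of the Jacobians of $\mathbf Z^{(j)},\mathbf X^{(j)},S$ are bounded. So is $|m|$, where $m$ is the mean of a column of $\mathbf X^{(j)}$ given the matrices. All are at most $C$ outside a negligible event.*

(b) *For $k\le3$, $\partial_x^kS$ has $O(K)$ nonzero entries, each $O(K^{-k/2})$. Here $\partial_x$ acts on the value that the root passes forward.*

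(c) *$\|\nabla^2z_e\|=O(K^{-1/3})$ for every site $e$.*

*Proof.* (a) We induct over the layers. Given matrices of bounded norm, the columns are i.i.d. Lipschitz images of Gaussian vectors. Hence $\|\mathbf X-m\mathbf 1^{\mathsf T}\|\le C\sqrt K$ outside a negligible event.

For two columns, let $A,A'$ be their normalized squared norms and $B$ their normalized inner product. These are within $O(K^{-1/2})$ of their limits. The conditional mean of the next $B$ is a smooth function of $(A,A',B)$. At $B=0$ it is a product of two factors, and by centering each factor vanishes at the limit point. So $\mathbb EB=O(1/K)$ propagates through the layers, and $\mathbb E|m|^2=O(1)$.

The derivative of $m$ in the matrices has norm at most $CK^{-1/2}\max\|\mathbb E[\mathbf x\mathbf x^{\mathsf T}|\mathbf G]\|^{1/2}$, where $\mathbf x$ is a column of a lower layer. This is $O(K^{-1/2})$, so $|m|$ concentrates. The Jacobian bounds follow from the chain rule. Cutting changes one column by a vector of norm $O(1)$.

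(b) Each matrix is independent of its input. Given a vector $\mathbf v$ from the lower layers, the entries of $\mathbf H\mathbf v$ are Gaussian with variance $O(|\mathbf v|^2/K)$. Apply this to the $x$-derivatives, layer by layer.

(c) The Hessian has two kinds of terms. The bilinear terms carry a factor $K^{-1/2}$. The Hessian of the map at a lower site $e'$ is weighted by $\partial z_e/\partial x_{e'}$, which is $O(K^{-1/2})$ as in (b). Taking the maximum over $e'$ costs an arbitrarily small power of $K$. ∎

### B. Diagrams

We use a rooted version of the graph expansions in [22], [23]. The *vertices* are the rows of all layers and the $K$ columns. Each coordinate of $U$ is a typed edge between two vertices. The row and the column of the root are fixed, and all other vertices are *free*. *Invariant* means invariant under permutations of the free vertices within each class.

A *diagram* $\alpha$ is an orbit of multisets of edges, and $d_\alpha$ is its number of edges. Let $g_\alpha^K$ be the normalized sum of the Hermite monomials in the orbit. These sums form an orthonormal basis of the invariant functions, with finitely many in each degree. A nonempty diagram is *primitive* if its edges cannot be split into two nonempty parts with no common free vertex.

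**Lemma 5.** *The primitive $g_\alpha^K$ converge jointly in law to independent standard Gaussians $g=(g_\alpha)$. They satisfy $\|\nabla^2g_\alpha^K\|=O(K^{-1/4})$ in every $L^p$. Every other diagram is within $o(1)$ in $L^2$ of the normalized Hermite product of its primitive components.*

*Proof.* Let $\alpha$ be primitive with $k$ free vertices. Its Wiener kernel has entries $O(K^{-k/2})$. Flatten the kernel into a matrix, with at least one edge on each side. This matrix is a finite sum of pieces whose two sides contain $k_1$ and $k_2$ free vertices, where $k_1+k_2\ge k+1$.

The row sums of a piece are $O(K^{k/2-k_1})$ and its column sums are $O(K^{k/2-k_2})$. By Schur's test its norm is $O(K^{-1/2})$. Thus all nontrivial contractions are $O(K^{-1/2})$.

Multiple Wiener integrals with converging covariances and vanishing contractions converge jointly to a Gaussian vector [20, Ch. 5–6]. The product formula gives $\mathbb E|(\nabla^2g_\alpha^K)^2|^2=O(1/K)$, and hypercontractivity gives the higher moments.

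Finally, the top chaos of a Hermite product of primitive diagrams is their disjoint union, up to an $O(1/K)$ fraction of colliding labels. Both have norm tending to 1, so the lower chaoses vanish. ∎

From now on $g$ lists the primitive diagrams of the cut model. The true model also has the degree-one variables $\tilde u,\tilde w$. A *cylinder function* depends on finitely many of these variables. For $h\in\ell^2$ put $g_h=\sum h_\alpha g_\alpha$.

We write $F_K\Rightarrow F$ if, to any accuracy in probability, there is a bounded continuous cylinder function $T$ with $F\approx T(g)$ and $F_K\approx T(g^K)$ for large $K$. For $L^2$-bounded sequences, $F_K\rightharpoonup F$ means $\mathbb E[F_KT(g^K)]\to\mathbb E[FT(g)]$.

Suppose that $F_K$ is invariant and $\mathbb EF_K^2+\mathbb E|\nabla F_K|^2$ is bounded. Its chaos tails are then uniformly small. So a subsequence satisfies $F_K\Rightarrow F$, with approximation in $L^2$, and

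$$
\sum_\alpha d_\alpha\,\mathbb E(\partial_\alpha F)^2<\infty. \tag{10}
$$

**Shift rule.** Let $|\Delta|$ be tight, and let the law of $U+r\Delta$ be contiguous to that of $U$ for each $r\in[0,1]$. If $\langle\nabla g_\alpha^K,\Delta\rangle\Rightarrow h_\alpha$ and $F_K\Rightarrow F$, then

$$F_K(U+\Delta)\Rightarrow F(g+h).$$

Indeed, $\nabla^2g_\alpha^K(U+r\Delta)$ is a polynomial in $r$ of bounded degree that is small for each $r$. It is therefore uniformly small, and Taylor's formula applies. Contiguity transfers the approximation of $F_K$.

### C. Frames

A *frame* is an equivariant field $v$ such that, in every $L^p$, $|v|$ and $|\nabla v|$ are bounded and $\|\nabla v\|=O(K^{-c})$. The fields $\nabla g_\alpha^K$ are frames. Inner products of frames concentrate, by the Poincaré inequality. Put

$$\tau_\alpha^v=\lim\langle v,\nabla g_\alpha^K\rangle,\qquad g_v=g_{\tau^v}.$$

Integration by parts gives $\boldsymbol\delta v\rightharpoonup g_v$, so $\tau^v\in\ell^2$. It also gives

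$$
\mathbb E[T\,D_vF_K]=\mathbb E[F_K(T\boldsymbol\delta v-D_vT)]. \tag{11}
$$

Hence $D_vF_K\to\partial_{\tau^v}F$ in the sense of distributions if $F_K\Rightarrow F$ in $L^2$. If $\boldsymbol\delta v\Rightarrow g_v$ in $L^2$, then $F_K\rightharpoonup F$ suffices.

**Lemma 6.** *If $v$ is a frame in the latent directions, then $Jv$ is a frame in the noise directions of the cut model. The same holds in the true model if $v$ does not move $(z,\tilde u)$.*

*Proof.* Let $\mathrm d,\mathrm d'$ be the derivatives along $v$ and along a unit vector $v'$, with both vectors frozen. Then

$$
\mathrm{dd}'\mathbf Z^{(j+1)}=N_j^{-1/2}(\mathrm d\mathbf G\,\mathrm d'\mathbf X+\mathrm d'\mathbf G\,\mathrm d\mathbf X)+\mathbf H\,\mathrm{dd}'\mathbf X,
$$
$$
\mathrm{dd}'x_e=\nabla^2\phi[\mathrm d(z,u)_e,\mathrm d'(z,u)_e]+\partial_z\phi\ \mathrm{dd}'z_e .
$$

Summing squares over an orthonormal basis of $v'$ gives $|\nabla^2S[v,\cdot]|\le C|v|$. The same recursion gives

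$$\|\nabla^2S[v,\cdot]\|\le C\big(K^{-1/2}|v|+\max_{e\ne\text{root}}|\mathrm d(z,u)_e|\big).$$

Each non-root site has an orbit of size at least $cK$, and $\sum_e\mathbb E|\mathrm d(z,u)_e|^2\le C$. So $\mathrm d(z,u)_e$ has mean $O(K^{-1/2})$. Its gradient is $O(K^{-c})$ by Lemma 4(c). The $L^p$ Poincaré inequality and a union bound finish the proof. ∎

We need the following frames.

- $\zeta$ is the gradient of $z^0$ in the first row of $\mathbf G^{(\ell-1)}$, so $z^0=\boldsymbol\delta\zeta$. Put $b=J^{\rm cut}\zeta$. Both vanish if $\ell=1$.
- $\zeta'$ is the first column of $\mathbf H^{(\ell)}/\sigma_{\ell+1}$, placed in the first column of $\mathbf W^{(\ell+1)}$. Put $a=\partial_xS$. This is $J\zeta'$ without the direct observation of $\mathbf W^{(\ell+1)}$. Both vanish if $\ell=L+1$.
- $e_j$ are the coordinate vectors of $\tilde w$.

The divergences of these frames have bounded gradients, so they converge in $L^2$. Put $f=g_a$.

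Call a diagram *two-rooted* if it touches both the row and the column of the root. Both $\tau^\zeta$ and $\tau^a$ are supported on two-rooted diagrams. Indeed, $\zeta$ lives on the root row, and its average over the root column is $O(K^{-1/2})$ by Lemma 4(a). Likewise $a$ lives on the root column, and up to $o(1)$ it is odd in the first column of $\mathbf G^{(\ell)}$.

### D. Regular Levels

This step uses weak side information [24], in the form of stochastic localization [25]. Realize all levels with one Brownian motion, so that the noise at level $\lambda$ is $B_\lambda/\sqrt\lambda$.

Let $T$ range over a countable list. The list contains a dense family of smooth cylinder functions with bounded derivatives, and the frames $\nabla_wg_\alpha^K$, $a$, $b$. As $\lambda$ varies, $T$ is an Itô process whose coefficients are bounded in $L^2$. The process $\mathbb E[T|Y^\lambda]$ has bounded drift and quadratic variation $\int|\nabla_Y\mathbb E[T|Y^\lambda]|^2\mathrm d\lambda/\lambda$. Thus

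$$
\int\mathbb E|\nabla_Y\mathbb E[T|Y^\lambda]|^2\,\mathrm d\lambda\le C_T,\qquad \int\mathbb E|\operatorname{Cov}(w|Y^\lambda)|^2\,\mathrm d\lambda\le CK^2,
$$

where the second bound follows from (F1).

Apply the Hardy–Littlewood maximal inequality. After removing a set of levels of arbitrarily small measure, the following hold in the true and cut models, for every $T$ and all small $\delta$:

$$
\mathbb E|\operatorname{Cov}(w|Y)|^2\le CK^2,\qquad \frac1\delta\int_{\lambda-\delta}^{\lambda+\delta}\mathbb E|\nabla_Y\mathbb E[T|Y^{\lambda'}]|^2\,\mathrm d\lambda'\le C_T. \tag{12}
$$

Call a sequence of such levels *regular*. Keeping $T$ evaluated at level $\lambda$, (12) implies

$$
\mathbb E|\nabla_Y\mathbb E[T|Y]|^2\le C_T,\qquad \mathbb E\big|\mathbb E[T\,|\,\text{data up to level }\lambda\pm\delta]-\mathbb E[T|Y]\big|^2\le C_T\delta. \tag{13}
$$

It suffices to prove Lemma 2, with error $o(1)$, along a subsequence of every regular sequence. We may assume that $\vartheta_K$ and the level converge.

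A function of $Y$ satisfies $\nabla_\omega=J^{\mathsf T}\nabla_w$. So by (13), $\mathbb E[T|Y]\Rightarrow\Pi T$ for each cylinder function $T$ in the list, and $\Pi T$ satisfies (10). Let $\mathcal G$ be the $\sigma$-algebra generated by these limits in the true model. Let $\mathcal C$ be the one for the cut model.

Every $\mathcal G$-measurable variable is a limit of functions of the data. Hence $\Pi=\mathbb E[\cdot|\mathcal G]$. By (13), the converse holds in a stronger form, which also applies to $\mathcal C$.

**(M)** If a sequence can be approximated from the data up to level $\lambda+\delta$ for every $\delta>0$, then its limit, strong or weak, is $\mathcal G$-measurable.

A *weak copy* is $U^r=rU+\sqrt{1-r^2}\,U'$, with $U'$ an independent copy of $U$. The signal $S$ contains a multiple of $\omega$, and $w=Y-S$. So the data up to level $\lambda+\delta$ provide any fixed number of conditionally independent weak copies, with small $r$.

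**(W)** For a frame $v$ and any $\delta,\epsilon>0$, those data provide $\tilde v=\sum_jc_jv(U^{r_j})$ with $\|\mathbb E[\tilde v|U]-v\|_2\le\epsilon$ and $\|\operatorname{Cov}(\tilde v|U)\|\to0$.

The covariance bound is the Poincaré inequality. For the mean, take small distinct $r_0,\dots,r_d$ and the Lagrange weights $c_j$ for evaluation at 1. The $n$-th chaos of $v$ is multiplied by $\sum_jc_jr_j^n$, which equals 1 for $n\le d$. For every $n$ this factor lies in $[0,1]$, because the interpolation error is $\prod(1-r_j)$ times a partial sum of the series for $\prod(1-r_j)^{-1}$. Now take $d$ large.

## Appendix C: Derivation of the Scalar Channel

### A. Translation Invariance

**Lemma 7.** *The $\sigma$-algebra $\mathcal C$ is mapped to itself by every translation in $\ell^2$. For a latent frame $v$, each $\mathcal C$-measurable variable is unchanged by translations along $\tau^v-\tau^{Jv}$.*

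*Proof.* Let $\alpha$ contain $d_\alpha^w>0$ noise edges. Shift the noise by $\Delta=c\,\nabla_wg_\alpha^K(U^r)$, set to zero on the negligible event where its norm is large. Given $U^r$, this is a bounded shift of a Gaussian vector, so the shift rule applies. Moreover,

$$\langle\nabla g_{\alpha'}^K(U),\Delta\rangle\to c\,r^{d_\alpha-1}d_\alpha^w\,\mathbf 1_{\alpha'=\alpha}.$$

The shifted data $Y+\Delta$ are available at level $\lambda+\delta$. By (M), $\mathcal C$ is invariant under translations of $g_\alpha$. It is then invariant under their $\ell^2$ limits, which we call *noise translations*.

A function of the data has zero derivative along $(v,-Jv)$. So (11) gives the second claim. If $\alpha$ has no noise edge, take $v=\nabla g_\alpha^K$. A translation of $g_\alpha$ then acts on $\mathcal C$ as a noise translation. ∎

Without the root block, the true data are the cut data with the noise shifted by $S-S^{\rm cut}=xa+o(1)$. Put $\hat g=g+x\tau^a$. The shift rule, applied in both directions, shows that

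$$
\mathcal G=\sigma\big(\tilde o+\tilde w,\ F(\hat g):F\text{ is }\mathcal C\text{-measurable}\big). \tag{14}
$$

In particular $\mathcal G$ is invariant under noise translations, including those of $\tilde w$.

The variables $F(\hat g)$ can even be approximated without the *four blocks* in rows 1, 2 and columns 1, 2 of layer $\ell$. Indeed, removing the signal from those blocks is a tight shift that moves no $g_\alpha$. What remains is pure noise, which can be simulated.

### B. Lifting Along a Path

Let $F_i$ be the generators $\Pi T$ of $\mathcal C$. Consider the Hilbert space with squared norm $\sum d_\alpha\kappa_\alpha^2$. In it, let $\mathcal H$ be the closed span of the vectors $\nabla F_i(g+h)$, with $h$ rational and finitely supported.

This random subspace is invariant under those translations. By the zero–one law it is deterministic. The $F_i$ are constant in the directions $\ell^2$-orthogonal to $\mathcal H$, so

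$$
\mathcal C\subset\sigma(g_\kappa:\kappa\in\mathcal H). \tag{15}
$$

Lemma 7 does not give equality, since $\mathcal C$ might determine $g_\kappa$ only modulo a period. We now exclude this. The idea of exchanging two copies along a rotation comes from the free monodromy theorem of [26].

We use two stationary Gaussian paths $U(\theta)$. Let $y$ be the data in columns 1 and 2, and let $D$ be the remaining data. Let $\pi_c$ swap these two columns, and let $\pi_r$ swap rows 1 and 2 of layer $\ell$.

*Bulk path.* Write $D=D^++\sqrt\delta\,w'$, where $D^+$ has noise variance $1-\delta$. Replace $w'$ by $w'\cos\theta+w''\sin\theta$, with $w''$ independent.

*Column path.* Take the normalized sum and difference of the variables in columns 1 and 2.

- For the latent variables, keep the sum and rotate the difference by the angle $\theta$ towards an independent copy.
- For the noise, use stationary Gaussian Fourier series of unit variance, with amplitudes proportional to $(1+j^2)^{-1}$. The sum has the even frequencies $j$, and the difference has the odd ones.

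Then $U(\theta+\pi)=\pi_cU(\theta)$. Let $\rho=(y(\theta))_\theta$. Its signal has the same symmetry as its noise. The squared Cameron–Martin norm of the signal is therefore at most $C\int(|S|^2+|\partial_\theta^2S|^2)\,\mathrm d\theta$, with $S$ restricted to the two columns. The entries involved have bounded moments, as in Lemma 4(b). Hence

$$
I(\rho;\text{latent variables})\le CK. \tag{16}
$$

For $\kappa\in\mathcal H$ put $\hat\kappa=g_\kappa+x\langle\kappa,\tau^a\rangle$. We use the same symbol for a finite-$K$ approximation.

**Lemma 8.** *Along either path, $\hat\kappa(U(\theta))-\hat\kappa(U(0))$ is, up to $o_P(1)$, a function of the path of the data with the four blocks deleted.*

*Proof.* As in Lemma 5, the $g_\alpha^K(U(\theta))$ converge to independent stationary Gaussian processes. Their derivatives have variance at most $Cd_\alpha$ and are independent of the values at the same time.

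Approximate $F_i$ by cylinder functions in the norm (10). Where $|x(\theta)|$ is bounded, $\hat g(\theta)+h$ has a square-integrable density with respect to the law of $g$. After localization, the chain rule therefore passes to the limit:

$$\tfrac{\mathrm d}{\mathrm d\theta}F_i(\hat g+h)=\big\langle\nabla F_i(\hat g+h),\tfrac{\mathrm d}{\mathrm d\theta}\hat g\big\rangle .$$

By Lemma 7, $F_i(\cdot+h)$ and its gradient are $\mathcal C$-measurable. Let $\kappa_j(g)$ be the projection of $\kappa$ on the first $j$ spanning vectors of $\mathcal H$. It is a combination of those vectors with $\mathcal C$-measurable coefficients. Thus $\int\langle\kappa_j(\hat g),\mathrm d\hat g\rangle$ is determined by the variables $F(\hat g(\theta))$ with $F$ $\mathcal C$-measurable.

Since $\kappa_j\to\kappa$ boundedly in the weighted norm, these integrals converge to the increment of $\hat\kappa$. So the increment is approximated by continuous functions of finitely many $F(\hat g(\theta_i))$. Each of these is approximated from the data without the four blocks. ∎

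### C. Exclusion of Periods

**Lemma 9.** *For $\kappa\in\mathcal H$, the two-rooted part of $g_\kappa$ is $\mathcal C$-measurable.*

*Proof.* Put $X=\hat\kappa(U)-\hat\kappa(\pi_cU)$. By Lemma 8 for the column path,

$$X=\Psi(D,\rho)+o_P(1),$$

where $\Psi$ ignores the four blocks. By Lemma 8 for the bulk path, the change in $X$ when $w'$ is replaced by $w''$ is asymptotically a function of $(D^+,y,w',w'')$.

**Step 1: two replicas.** Given $(D^+,y)$, draw two independent copies of all variables except $w',w''$. Put $\Lambda=(\rho^1,\rho^2)$ and

$$\mathsf N(D)=\Psi(D,\rho^1)-\Psi(D,\rho^2).$$

The change in $X$ is the same for both replicas. Hence

$$
\mathsf N(D^++\sqrt\delta\,w')-\mathsf N(D^++\sqrt\delta\,w'')=o_P(1). \tag{17}
$$

On $\rho$, the swap $\pi_r$ only permutes the four blocks. So $\Psi(\pi_rD,\rho^i)=\Psi(\pi_rD,\pi_r\rho^i)$ approximates $X\circ\pi_r$ in replica $i$. By symmetry, (17) also holds with $\pi_rD^+$ in place of $D^+$.

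**Step 2: $\Lambda$ carries bounded information about two rows.** Let $\varpi$ be the standard Gaussian variables that generate $D^+$. Draw them given $D^+$, independently of $\Lambda$. The likelihood of $\Lambda$ given $\varpi$ is

$$p(\Lambda|D^+)=p(\rho^1|D^+)\,p(\rho^2|D^+)/p(y|D^+).$$

Let $S_D$ be the signal in $D$. The gradient of $\log p(\rho|D^+)$ in $D^+$ is

$$(1-\delta)^{-1}\big(\mathbb E[S_D|D^+,\rho]-\mathbb E[S_D|D^+]\big).$$

By (F1), its mean square is a bounded multiple of the derivative of $I(\rho;D^+)$ in the SNR. By (16), this is at most $C_\delta K$ after replacing $\delta$ by a suitable $\delta_K\in[\delta/2,\delta]$. The gradient of $\log p(y|D^+)$ is a conditional expectation of the previous one, so it obeys the same bound.

By Lemma 4(a), the bound also holds for the gradient of $\log p(\Lambda|D^+)$ in $\varpi$. The rows of layer $\ell$ are exchangeable, and they own disjoint sets of coordinates. So the coordinates $\varpi_{12}$ of rows 1 and 2 carry Fisher information $O(1)$.

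Let $P_0$ be the law in which $\varpi_{12}$ is resampled independently. By the log-Sobolev inequality, the law of $(\varpi,\Lambda)$ has bounded relative entropy with respect to $P_0$. So does the law of $(\pi_r\varpi,\Lambda)$, because $P_0$ is invariant under $\pi_r$.

**Step 3: $\mathsf N$ does not depend on those rows.** Under $P_0$, let $\mathsf m$ be a median of $\mathsf N(D)$ given $\Lambda$ and the coordinates of $\varpi$ outside $\varpi_{12}$. Put

$$p_\pm(D^+)=\mathbb P_{w'}\big(\pm(\mathsf N(D^++\sqrt\delta\,w')-\mathsf m)\ge0\big).$$

By the Neyman–Pearson lemma, either $p_\pm\equiv1$ or $\Phi^{-1}(p_\pm)$ is $\delta^{-1/2}$-Lipschitz in $D^+$. In the second case, its conditional variance under $P_0$ is bounded by the Poincaré inequality. The conditional mean of $p_\pm$ is at least $\frac12$. So $p_\pm$ is bounded away from zero in $P_0$-probability.

By Step 2, the same holds under the true law, both at $D^+$ and at $\pi_rD^+$. Together with (17), this forces

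$$\mathsf N(D)=\mathsf m+o_P(1)=\mathsf N(\pi_rD)+o_P(1).$$

Thus $X-X\circ\pi_r$ takes the same value in both replicas. It is therefore asymptotically a function of $(D^+,y,w')$.

**Step 4: averaging.** Let $\hat\kappa_{mk}$ be the variable $\hat\kappa$ rooted at $(m,k)$. By symmetry, Step 3 shows that

$$\hat\kappa_{11}-\hat\kappa_{1i}-\hat\kappa_{i1}+\hat\kappa_{ii}$$

can be approximated at level $\lambda/(1-\delta)$, for every $i\ge2$. Diagrams that are not two-rooted cancel in this expression, up to $o(1)$. The two-rooted diagrams at distinct sites are centered and asymptotically uncorrelated. The same is asymptotically true of the values $x$.

Averaging over many $i$ leaves the two-rooted part of $\hat\kappa_{11}$. By (M) it is $\mathcal G$-measurable. The law of $(\hat g,\tilde o+\tilde w)$ is equivalent to the product Gaussian law, so (14) gives the claim. ∎

### D. The Effective Channel

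Let $\mathcal L$ be the closed span of the variables in Lemma 9 and of the direct observation of the root's $W$. By (14), (15) and Lemma 9, $\mathcal G$ contains

$$o_\ell(z,u)+w\qquad\text{and}\qquad l+x\,\mathbb E[lf]\quad(l\in\mathcal L).$$

It is contained in the $\sigma$-algebra generated by these variables and the diagrams that are not two-rooted. The latter diagrams are independent of $\mathcal L$, $z$, $f$ and the root's own variables. They do not affect the posterior of any of these.

Knowing $\mathcal L$ leaves at least half of the variance of $W$, so $\operatorname{Var}(z|\mathcal L)\ge\sigma_\ell^2/2$. Project $\mathcal L$ orthogonally to $z$, and take an orthonormal basis $(\xi_j)$ of the image. Since $\mathbb E[fz]=0$, the observations become

$$
p_jz+q_jx+\xi_j,\qquad q_j=\mathbb E[\xi_jf], \tag{18}
$$

with $(\xi_j)$ independent of $(z,u)$. The variable $f-\sum q_j\xi_j$ is centered and independent of $\mathcal G$.

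It remains to bound $p$ and $q$. We have $\operatorname{Var}(z|\mathcal L)=(\chi_\ell^{-1}+|p|^2)^{-1}$, so $|p|^2\le2/\sigma_\ell^2$. Next apply Lemma 7 with $v=\zeta'$. It gives $\mathbb E[lf]=\mathbb E[lf']$ for $l\in\mathcal L$, where $f'=g_{\zeta'}-g_{J\zeta'-a}$ is orthogonal to $z$. Hence

$$|q|^2\le\mathbb Ef'^2\le2n_{\ell+1}/(n_\ell\sigma_{\ell+1}^2).$$

Since $(z,x)$ is linear in $s$, (18) is equivalent to observing $R_\ell^{1/2}s+w'$. The matrix $R_\ell$ is deterministic and satisfies $R_\ell\preceq C_0\mathbf I$. This is the channel (3).

## Appendix D: Proof of Lemma 2

We now work in the true model. A bar denotes a posterior mean, and a dot denotes a $\vartheta$-derivative of a site map. By (F2) and exchangeability, layer $\ell$ contributes to $\partial_\vartheta I_K$ the amount

$$
n_\ell\,\mathbb E\big[\dot x\,\langle a,\bar w\rangle+\langle\dot o,\mathbb E[\tilde w|Y]\rangle\big]. \tag{19}
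$$

The same formula for the channel (18) reads

$$
\partial_\vartheta\psi_\ell(R_\ell;\vartheta)=\mathbb E\big[\dot x\,\mathbb E[f|\mathcal G]+\langle\dot o,\mathbb E[\tilde w|\mathcal G]\rangle\big]. \tag{20}
$$

The second terms agree in the limit. The first terms need an argument, because the observer does not know $a$. We must show

$$\mathbb E[\dot x\,\Xi]\to0,\qquad \Xi=\langle a,\bar w\rangle-\mathbb E[\langle a,w\rangle|Y].$$

### A. Overlaps

**Lemma 10.** *Let $v,v'$ be among the frames $\nabla_wg_\alpha^K,a,b,e_j$. Then $\|\operatorname{Cov}(v|Y)\|\to0$, and $\langle v',\bar v\rangle$ converges to a constant.*

*Proof.* Let $\mathbf e(Y)$ be a top eigenvector of $\operatorname{Cov}(v|Y)$. By (W), $\langle\mathbf e,v\rangle$ can be estimated with arbitrarily small error at level $\lambda+\delta$. So (13) gives the first claim.

By (13), $|v-\bar v|^2$ and $\langle v',\bar v\rangle$ have limits $F$ and $F'$. By the first claim, both are $\mathcal G$-measurable.

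Let $Y'$ be the shifted data in the proof of Lemma 7, for a translation $h$ of one noise coordinate. The shift changes each frame by $o(1)$, so $|v-\bar v(Y')|^2\Rightarrow F(\cdot+h)$. The estimator $\bar v(Y')$ is available at level $\lambda+\delta$. By (13), its conditional error given $Y$ cannot beat that of $\bar v$ by more than $C\delta$ in mean.

Hence $F(\cdot+h)\ge F$, and using $-h$ gives equality. By Pythagoras, $\limsup\mathbb E|\bar v(Y')-\bar v(Y)|^2\le C\delta$. Therefore $F'(\cdot+h)=F'$. By (14) and Lemma 7, a $\mathcal G$-measurable variable fixed by all noise translations is constant. ∎

### B. The Hessian of the Log-Likelihood

Put $\mathbf A=\nabla_Y\bar w=\mathbf I-\operatorname{Cov}(w|Y)$. Let $a_e,b_e,\zeta_e$ be the frames rooted at the site $e$. The $a_e$ are columns of a bounded Jacobian. Also

$$b_e=J\zeta_e-|\zeta_e|^2(\partial_zx_e\,a_e+\partial_z\tilde o_e).$$

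By Lemma 4(a), $\sum_ea_ea_e^{\mathsf T}$ and $\sum_eb_eb_e^{\mathsf T}$ have bounded norm. Exchangeability and (12) then give

$$
\mathbb E|\mathbf Av|^2\le C,\qquad\mathbb E\langle v,\bar w\rangle^2\le C\qquad(v=a,b,e_j). \tag{21}
$$

Since $\mathcal G$ is invariant under a noise translation $h$, the Cameron–Martin formula gives

$$\mathbb E[F|\mathcal G](\cdot+h)=\mathbb E[F(\cdot+h)e^{-g_h}|\mathcal G]\big/\mathbb E[e^{-g_h}|\mathcal G].$$

For polynomial $F$ it follows that

$$
\partial_h\mathbb E[F|\mathcal G]=\mathbb E[\partial_hF|\mathcal G]-\operatorname{Cov}(F,g_h|\mathcal G). \tag{22}
$$

In particular, the derivative of a conditional covariance of linear variables is minus a third conditional cumulant. This cumulant is symmetric in its three arguments.

**Lemma 11.** *For $v=a,b,e_j$ we have $\langle a,\mathbf Av\rangle\rightharpoonup Q_v-\operatorname{Cov}(f,g_v|\mathcal G)$, where $Q_v$ is independent of $(z^0,\tilde u)$. Moreover $Q_{e_j}=0$.*

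*Proof.* For $v=e_j$, apply (11) and (22) to $D_a\mathbb E[\tilde w_j|Y]$. Now let $v=a$ or $v=b$, and define $Q_v$ by the weak limit.

**Step 1: $Q_v$ is $\mathcal G$-measurable.** Use (W) to replace $v$ by $\tilde v$ in $\langle\mathbf Aa,v\rangle$. The error is small by (21). The proof of (21) also bounds $\mathbf A\tilde v$. So we can next replace $a$ by $\tilde a$, built from new weak copies. Now apply (M).

**Step 2: an observable direction.** Fix $v'\in\{a,b,e_j\}$. By (12), there is a regular level $\lambda^-\in[\lambda-\delta,\lambda-\delta/2]$ at which $\bar v^-=\mathbb E[v'|Y^{\lambda^-}]$ has its gradient bounded in $L^2$, uniformly in $\delta$. Put $\hat v=\mathbb E[\bar v^-|Y]$. This is a Gaussian smoothing of $\bar v^-$, and it has the following properties.

- $\mathbb E|\hat v-\bar v'|^2\le C\delta$ by (13), and $\|\boldsymbol\delta\hat v\|_2\le C$ uniformly in $\delta$.
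- Its inner products with the frames of Lemma 10 tend to constants. This is Lemma 10 at level $\lambda^-$. For $\nabla_wg_\alpha^K$, condition on the variables at that level. The conditional mean is a multiple of the same frame, and the conditional covariance has norm $o(1)$.
- Smoothing bounds $\nabla_Y^2\hat v$ in $L^2$. So $\boldsymbol\delta\hat v$ has a bounded gradient, and $\boldsymbol\delta\hat v\Rightarrow g_{\hat v}$ in $L^2$.
- $\|D_a\hat v\|_2\to0$. Indeed, $D_a\bar v^-$ is minus the posterior covariance of $v'$ with $\langle a,w\rangle$, with $a$ frozen. Use Lemma 10 and (21) at level $\lambda^-$.

**Step 3: the Hessian in that direction.** Since $\hat v$ and its divergence $\operatorname{div}\hat v$ are functions of $Y$,

$$\mathbf A\hat v=\hat v-\operatorname{Cov}(\boldsymbol\delta\hat v,w|Y).$$

Replace $\boldsymbol\delta\hat v$ by an $L^2$-close finite combination $g'$ of primitive diagrams. By Cauchy–Schwarz and (21), this changes $\langle\mathbf A\hat v,v\rangle$ little in $L^1$. We also have

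$$\operatorname{Cov}(g',w|Y)=\mathbb E[\nabla_wg'|Y]-\nabla_Y\mathbb E[g'|Y].$$

Lemma 10, (11) and (22) now give

$$
\langle\hat v,\mathbf Av\rangle\rightharpoonup\text{const}-\operatorname{Cov}(g_{\hat v},g_v|\mathcal G). \tag{23}
$$

**Step 4: symmetry of third derivatives.** The matrix $\mathbf A$ is a Hessian, and $a,v$ do not depend on $w$. Hence

$$D_{\hat v}\langle a,\mathbf Av\rangle=D_a\langle\hat v,\mathbf Av\rangle-\langle D_a\hat v,\mathbf Av\rangle .$$

The last term vanishes in $L^1$. Pass to the limit using (11) and (23). The third cumulants cancel, so $\partial_{\tau^{\hat v}}Q_v=0$.

The directions along which $Q_v$ is constant form a closed subspace of $\ell^2$, which is therefore weakly closed. As $\delta\to0$, $\tau^{\hat v}$ converges weakly to $\tau^{\bar v'}$. So $Q_v$ is constant along $\tau^{\bar v'}$.

By Lemma 10, $\langle\nabla_Y\mathbb E[T|Y],v'-\bar v'\rangle\to0$ in $L^1$. So every $\mathcal G$-measurable variable is constant along $\tau^{v'}-\tau^{\bar v'}$. By Step 1, $Q_v$ is constant along $\tau^{v'}$.

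**Step 5: conclusion.** Taking $v'=a$ and $v'=e_j$, (14) shows that $Q_v$ is a $\mathcal C$-measurable function of $g$. Taking $v'=b$, Lemma 7 shows that it is constant along $\tau^\zeta$. It is therefore independent of $z^0=g_\zeta$ and of $\tilde u$. ∎

### C. End of the Proof

Let $\partial$ be either $D_\zeta$ or the derivative in one coordinate of $\tilde u$. Then

$$\partial Y=\mathbf 1_{\partial=D_\zeta}\,b+(\partial x)\,a+\partial\tilde o,$$

and

$$
\partial\Xi=\langle a,\mathbf A\,\partial Y\rangle-D_{\partial Y}\mathbb E[\langle a,w\rangle|Y]+(\partial x)\langle\partial_xa,\bar w\rangle .
$$

By Lemma 4(b) and (21), $\langle\partial_xa,\bar w\rangle$ is bounded in $L^2$, and each of its derivatives $\partial$ tends to zero in $L^1$. So its weak limit has constant conditional mean given $(z^0,\tilde u)$.

In the first two terms, the conditional covariances from Lemma 11 and from (22) cancel. Thus, tested against smooth functions of $(z^0,\tilde u)$, $\partial\Xi$ converges to

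$$c_1\mathbf 1_{\partial=D_\zeta}+c_2\,\partial x,$$

with the same constants for every choice of $\partial$.

By integration by parts, the weak limit of $\Xi$ has conditional mean $c_0+c_1'z^0+c_2x$ given $(z^0,\tilde u)$. The middle term is absent if $z^0=0$.

The mean and covariance of $(z,x)$ do not depend on $\vartheta$, so $\mathbb E\dot x=\mathbb E\dot xz=\mathbb E\dot xx=0$. Also $\mathbb E[z^0|z,u]$ is a multiple of $z$, so $\mathbb E\dot xz^0=0$. Hence $\mathbb E[\dot x\,\Xi]\to0$, and (19) is asymptotically $n_\ell$ times (20). Summing over the layers proves Lemma 2. ∎
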